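# Error Control for Top-k Stability Selection via a Capped Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-k stability selection scores a feature by the average of its $k$ largest selection probabilities over a set of regularization parameters. Zhou, Sun, Liu, Hu and Ye gave an upper bound on the expected number of features that it selects falsely. The difficulty in the analysis is that the best $k$ parameters depend on the data.

In this paper, we give a short proof that removes this dependence in its first step. On each subsample we count the parameters that select a feature, and cap the count at $k$. This one number lies between the score and the quantities in the bound. We obtain the bound, slightly sharpened, for all $k$ and all thresholds above $1/2$. The two assumptions are taken to cover the reduced parameter sets to which the original proof applies them. We show that this is needed: with either assumption read word for word as printed, the statement is false.

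## 1 Introduction

Risk models built from health records are easier to interpret when they use few features, so it matters how many of the chosen features are irrelevant. Stability selection [2] controls this number by running a feature selection method on random halves of the data. Zhou et al. [6] replaced its maximum over regularization parameters by a top-$k$ average, and extended the error bound accordingly [6, Theorem 3.1].

Such bounds rest on an idea of Meinshausen and Bühlmann [2]: a frequently selected feature is often selected on two disjoint halves at once, and these halves are independent. Shah and Samworth [5] gave a very short form of this argument for a single selection rule, using $(1-x)(1-x')\ge 0$. Averages over parameters with fixed weights are treated in [3, 4], whereas the top-$k$ weights are chosen from the data. The only earlier argument for the top-$k$ bound that we know is the one in [6]. It carries the top-$k$ operator through two lemmas on simultaneous selection probabilities, and invokes two results of [2].

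We instead replace the whole selection path of a feature by one number in $[0,1]$, and run the argument of [2, 5] once on that number. The uncapped count appears in Haury et al. [1], who use it to interpret the area under a stability path. Our contribution is the cap and the two-sided comparison (A.1) that it satisfies. This has two benefits:

- **A simpler proof:** The general case is the $k=1$ argument plus one counting inequality. It uses no lemma and no outside result, and it never moves a maximum across an expectation.
- **A sharper bound:** The mean of $k$ squares is replaced by the square of their mean.

Section 2 illustrates the difficulty. Section 3 states the theorem, Section 4 examines its assumptions, and Section 5 concludes. The complete proof of the theorem is in Appendix A.

## 2 Motivating Example

Take two observations, each carrying an independent uniform label in $\{1,2\}$, and two parameters $\lambda=1,2$. Suppose that a feature is selected on one observation at $\lambda$ exactly when the label is $\lambda$. Let $B^\lambda$ indicate selection on both observations. Then
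$$\mathbb E\max_\lambda B^\lambda=\tfrac12,\qquad \max_\lambda\mathbb E B^\lambda=\tfrac14 .$$
The proof of Lemma 5.2 in [6] equates these two quantities, so that step needs a replacement. The discrepancy arises because the data decide *which* parameter is best. We will record only *how many* parameters select the feature on a half-sample, which does not depend on the other half.

## 3 Top-k Stability Selection

**3.1 Algorithm** Let $T$ consist of $n\ge2$ i.i.d. observations. The features $\{1,\dots,p\}$ are partitioned into nonempty sets $S$ (relevant) and $N$ (irrelevant). Fix a finite parameter set $\Lambda$ and an integer $1\le k\le|\Lambda|$.

Let $D$ be a uniformly random subsample of size $\lfloor n/2\rfloor$, drawn without replacement. An arbitrary base method selects the features $\hat S^\lambda=\hat S^\lambda(D)$ at parameter $\lambda$. A randomized method uses an independent seed for each subsample. For $A\subseteq\Lambda$, put
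$$\hat S^A=\bigcup_{\lambda\in A}\hat S^\lambda,\qquad u_A=\mathbb E|\hat S^A|,\qquad \hat\Pi_f^\lambda=P(f\in\hat S^\lambda\mid T).$$
As in the analyses of [2, 6], selected sets refer to half-samples, and $\hat\Pi_f^\lambda$ is the exact subsampling probability.

For each feature $f$, list the parameters as $\lambda_f^1,\lambda_f^2,\dots$ in decreasing order of $\hat\Pi_f^\lambda$, with any fixed rule for ties. The *reduced sets* are
$$\Lambda_f^{-i}=\Lambda\setminus\{\lambda_f^1,\dots,\lambda_f^{i-1}\},\qquad i=1,\dots,k.$$

DEFINITION 1. (SCORE AND FALSE SELECTIONS) *The score of $f$ is $M_f=\frac1k\sum_{i=1}^k\hat\Pi_f^{\lambda_f^i}$. Given a threshold $\pi$, the algorithm returns the features with $M_f\ge\pi$. We write $V_k$ for the number of returned features that lie in $N$.*

**3.2 Theoretical Analysis** The bound is expressed through
$$u_{\Lambda,i}=\frac1p\sum_{g=1}^p u_{\Lambda_g^{-i}} .$$
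The expression $\mathbb E_f[u_{\Lambda_f^{-i}}]^2$ in [6] may denote the square of this mean or the mean of the squares. We use the former, which is smaller and so gives the stronger statement. The assumptions are as follows.

- **(E) Exchangeability.** The selection path $(\mathbf 1\{f\in\hat S^\lambda\})_{\lambda\in\Lambda}$ has the same distribution for all $f\in N$. This holds in particular when these paths are exchangeable.
- **(R) No worse than random guessing.** For each reduced set $A=\Lambda_g^{-i}$,
$$\frac{\mathbb E|S\cap\hat S^A|}{|S|}\ge\frac{\mathbb E|N\cap\hat S^A|}{|N|}.$$

THEOREM 3.1. (TOP-k ERROR CONTROL) *Under (E) and (R), for every $\frac12<\pi<1$,*
$$(3.1)\qquad \mathbb E(V_k)\le\frac{|N|}{p^2(2\pi-1)}\Big(\frac1k\sum_{i=1}^k u_{\Lambda,i}\Big)^2\le\frac{\sum_{i=1}^k u_{\Lambda,i}^2}{k\,p\,(2\pi-1)} .$$

The last expression is the bound of [6], and we denote it by $\mathcal B$. Three remarks relate the two statements.

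**The assumptions.** In [6], exchangeability is printed for each $\lambda$ separately, and the random guessing condition for $\Lambda$ alone. The proof there applies both to the unions over reduced sets. Conditions (E) and (R) state this explicitly. Section 4 shows that the printed versions do not suffice.

**The inequality used in [6].** The assumptions enter the original proof only through the assertion
$$(3.2)\qquad P\big(f\in\hat S^{\Lambda_f^{-i}}\big)\le u_{\Lambda_f^{-i}}/p\qquad(f\in N,\ 1\le i\le k).$$
Its final summation over $f$ then produces $\mathcal B$ in the mean-of-squares form. Appendix A also derives this conclusion from (3.2) alone, without (E) or (R). Our proof therefore covers every case in which the starting point of the original proof is valid.

**Random reduced sets.** Our expectations include the randomness of $\Lambda_g^{-i}$. One may instead freeze these sets at their observed values, both in the assumptions and in $u_{\Lambda_g^{-i}}$. The proof is the same, because it uses only that $\Lambda_g^{-i}$ omits $i-1$ parameters.

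## 4 Case Studies

In this section we return each assumption to its printed form. Nothing here is needed for the proof of Theorem 3.1.

**4.1 Random Guessing on $\Lambda$ Alone** The capped count also determines the exact cost of weakening (R). Put
$$\nu=\frac{|N|}{p},\qquad c=\frac{k\nu}{1+(k-1)\nu^2}.$$

PROPOSITION 4.1. *Assume (E), and assume (R) only for $A=\Lambda$. Then $\mathbb E(V_k)\le c\,\mathcal B$ for $\frac12<\pi<1$. No smaller factor depending only on $k$, $|N|$ and $p$ is valid, even if the paths of the irrelevant features are exchangeable.*

The upper bound is proved in Appendix B. We always have $c\le1/\nu$, so the correction is small in sparse problems. Moreover,
$$1+(k-1)\nu^2-k\nu=(1-\nu)\big(1-(k-1)\nu\big).$$
Given (E), the printed random guessing condition therefore guarantees $\mathcal B$ exactly when $(k-1)\nu\le1$. This includes $k=1,2$.

**Sharpness.** Let $n=2$ and $\Lambda=\{1,\dots,k\}$. To generate an observation, draw $J$ uniformly from $\{1,\dots,p\}$. Set $\mathbf x=\mathbf e_J$ if $J\in S$, and $\mathbf x=k\mathbf e_J$ if $J\in N$. Let $y=\mathbf w^T\mathbf x+\epsilon$, where $\mathbf w$ equals $1/4$ on $S$ and $0$ on $N$, and $\epsilon=\pm3/2$ has an independent fair sign.

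On one observation, the Lasso $\min_{\mathbf v}\frac12(y-\mathbf v^T\mathbf x)^2+\lambda\|\mathbf v\|_1$ selects $\{J\}$ if $|x_Jy|>\lambda$, and nothing otherwise. Thus $J\in S$ is selected only at $\lambda=1$, while $J\in N$ is selected at every parameter. The irrelevant paths are exchangeable, and every feature lies in $\hat S^\Lambda$ with probability $1/p$. Hence (E) and both printed assumptions hold.

Break ties toward smaller $\lambda$. Then $\Lambda_f^{-i}=\{i,\dots,k\}$ for all features and all data, so all readings of $\mathcal B$ agree. We have $u_{\Lambda,1}=1$, and $u_{\Lambda,i}=\nu$ for $i\ge2$. A feature $f\in N$ is returned exactly when both observations have $J=f$. Therefore
$$\mathbb E(V_k)=\nu/p=(2\pi-1)\,c\,\mathcal B .$$
Letting $\pi\to1$ proves sharpness. For example, $p=2$, $|N|=1$, $k=9$ and $\pi=0.9$ give $\mathbb E(V_k)=1/4>5/24=\mathcal B$.

No rule for ties avoids this failure for general methods. Consider the method that selects all features at $\lambda=1$ and tosses one coin with heads probability $\pi$. At every other parameter it selects $N$ on heads and nothing on tails. The same assumptions hold, and $\lambda=1$ is the unique best parameter of every feature. Here $V_k=|N|$, $u_{\Lambda,1}=p$, and $u_{\Lambda,i}=\pi|N|$ for $i\ge2$. So again $\mathbb E(V_k)\ge(2\pi-1)\,c\,\mathcal B$.

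**4.2 Exchangeability at Each Parameter Alone** Let $k=1$, $n=2$, $N=\{1,2\}$ and $S=\{3\}$. Each observation carries a uniform label $z\in\{1,\dots,20\}$, and the parameters are indexed by the two-element sets of labels. At $\lambda$, select feature 1 if $z\in\lambda$, feature 2 if $z\le2$, and feature 3 if $z\le11$.

For each $\lambda$, the two irrelevant indicators are binary with equal means, so they are exchangeable. The three features lie in $\hat S^\Lambda$ with probabilities $1$, $0.1$ and $0.55$. Thus (R) holds and $u_\Lambda=1.65$. Some $\lambda$ contains both observed labels, so $M_1=1$ and $V_1\ge1$ always. Yet at $\pi=0.96$ we have $\mathcal B=0.9075/0.92<1$.

## 5 Conclusion

One counting inequality reduces error control for top-$k$ stability selection to the classical argument on two disjoint halves. It gives the bound of [6] under the assumptions in the form that the original proof needs. It also gives the best correction factor when random guessing is assumed only on the full parameter set. A natural next question is whether the capped count can transfer the shape-restricted bounds of [5] to top-$k$ scores.

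## Appendix A: Proof of Theorem 3.1

Let $C_f$ be the number of $\lambda\in\Lambda$ with $f\in\hat S^\lambda(D)$, and let $X_f=\min(C_f,k)/k\in[0,1]$. For all features $f$ and $g$,
$$(\mathrm A.1)\qquad \frac1k\sum_{i=1}^k\mathbf 1\{f\in\hat S^{\lambda_f^i}\}\ \le\ X_f\ \le\ \frac1k\sum_{i=1}^k\mathbf 1\{f\in\hat S^{\Lambda_g^{-i}}\}.$$
Indeed, the left sum is at most $k$ and at most $C_f$. In the right sum every term with $i\le C_f$ equals 1, since deleting $i-1$ parameters leaves one that selects $f$.

Draw a second subsample of the same size uniformly from the observations outside $D$, and let $X_f'$ be the same statistic computed on it. Disjoint subsamples of i.i.d. data are independent, so $X_f$ and $X_f'$ are i.i.d. They also have the same law given $T$. By the left inequality in (A.1), each has conditional mean at least $M_f$. Since $(1-X_f)(1-X_f')\ge0$,
$$2M_f-1\le\mathbb E(X_f+X_f'-1\mid T)\le\mathbb E(X_fX_f'\mid T).$$
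The last variable is nonnegative with mean $(\mathbb EX_f)^2$, so Markov's inequality gives
$$(\mathrm A.2)\qquad P(M_f\ge\pi)\le\frac{(\mathbb EX_f)^2}{2\pi-1}.$$

By (E), $\mathbb EX_f$ has a common value $\theta$ for $f\in N$. The number $u_A/p$ is a weighted average of the two sides of (R), so it is at least the right side. Averaging the right inequality in (A.1) over $f\in N$ therefore gives, for every $g$,
$$\theta\le\frac1k\sum_{i=1}^k\frac{\mathbb E|N\cap\hat S^{\Lambda_g^{-i}}|}{|N|}\le\frac1{kp}\sum_{i=1}^k u_{\Lambda_g^{-i}} .$$
Averaging over $g$ yields $\theta\le\frac1{kp}\sum_i u_{\Lambda,i}$. Summing (A.2) over $f\in N$ now proves the first inequality in (3.1). The second follows from $|N|\le p$ and Cauchy–Schwarz. $\square$

**Under (3.2) alone.** Neither (A.1) nor (A.2) used (E) or (R). Taking $g=f$ in (A.1) and applying (3.2) gives $\mathbb EX_f\le\frac1{kp}\sum_i u_{\Lambda_f^{-i}}$ for $f\in N$. By (A.2) and Cauchy–Schwarz,
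$$\mathbb E(V_k)\le\frac1{kp(2\pi-1)}\sum_{i=1}^k\frac1p\sum_{f=1}^p u_{\Lambda_f^{-i}}^2 ,$$
which is $\mathcal B$ in the mean-of-squares form. $\square$

## Appendix B: Proof of Proposition 4.1

By (E), $a_i=P(C_f\ge i)$ is the same for all $f\in N$. We have $a_1\ge\dots\ge a_k$ and $\theta=\frac1k\sum_i a_i$.

Condition (R) for $\Lambda$ gives $u_{\Lambda,1}\ge pa_1$. Since $C_f\ge i$ implies $f\in\hat S^{\Lambda_g^{-i}}$ for every $g$, counting only irrelevant features gives $u_{\Lambda,i}\ge\nu pa_i$.

The sequences $(1,\nu^2,\dots,\nu^2)$ and $(a_1^2,\dots,a_k^2)$ are both nonincreasing. Chebyshev's sum inequality and Cauchy–Schwarz therefore give
$$\frac1k\sum_{i=1}^k u_{\Lambda,i}^2\ \ge\ p^2\cdot\frac{1+(k-1)\nu^2}{k}\cdot\frac1k\sum_{i=1}^k a_i^2\ \ge\ \frac{\nu p^2\theta^2}{c}.$$
By (A.2), $\mathbb E(V_k)\le\nu p\,\theta^2/(2\pi-1)\le c\,\mathcal B$. Sharpness was shown in Section 4.1. $\square$
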